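# On the alternating randomized block Kaczmarz method with missing entries: sampling threshold and convergence rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** The alternating randomized block Kaczmarz method splits $AXB=F$ into two one-sided problems and presupposes that all of $F$ is known. We study the consistent equation when each entry of $F$ is observed independently with probability $\rho$. Let $A$ be $m\times n$ and $B$ be $p\times q$. If any $n$ rows of $A$ and any $p$ columns of $B$ are independent and $\min(n,p)\gg\log(np)$, then $(1+o(1))np$ entries determine $X$ with high probability, over every field. This is the number of unknowns. If $A$ and $B$ can be stably sampled at fixed rates $\rho_1$ and $\rho_2$ with exponentially small failure probability, then in large dimensions the same holds for the equation at every fixed rate above $\rho_1\rho_2$. For real factors with nearly equal leverage scores and polynomially small coherence, we give explicit convergence factors, valid down to the threshold, for a block Kaczmarz method that alternates between columns and rows. For fixed aspect ratios, they are the exact limits of the worst-case factors of the two half steps.

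## 1. Introduction

Fitting a tensor-product surface to gridded data leads to the matrix equation $AXB=F$. Here $A\in\mathbb R^{m\times n}$ has full column rank, $B\in\mathbb R^{p\times q}$ has full row rank, and $X\in\mathbb R^{n\times p}$ is unknown. Row-action solvers include the global block Kaczmarz method [15], the methods in [19], and the *alternating randomized block Kaczmarz* (ARBK) method of Wu, Zhou and Tian [20], which works on $AY=F$ and $XB=Y$ in turn.

These methods assume that every entry of $F$ is available. When data are missing, the problem becomes

$$
(AXB)_{ij}=F_{ij},\qquad (i,j)\in\Omega\subseteq[m]\times[q]. \tag{1.1}
$$

Such subsampled Kronecker systems also arise in tensor decomposition [2, 4]. We assume that $F=AX^*B$ and that $\Omega$ contains each position independently with probability $\rho$. Put

$$
\alpha=n/m,\qquad \beta=p/q,\qquad N=mq .
$$

Counting unknowns shows that $\rho$ must be at least about $\alpha\beta$. A typical column of $F$, however, is determined by its own data only if $\rho\gtrsim\alpha$, and a typical row only if $\rho\gtrsim\beta$. In the range $\alpha\beta<\rho<\min(\alpha,\beta)$, the splitting into one-sided problems therefore breaks down, although there are more equations than unknowns.

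General sampling theorems do not reach the bound $\alpha\beta$. Matrix Chernoff bounds and leverage score sampling require order $np\log(np)$ entries [4, 17]. Small-ball arguments remove the logarithm at the price of a large constant [8]. In coding theory, (1.1) is erasure decoding of a product code. Correctable patterns are studied in [6], and the capacity theorems in [9, 10] rely on a large symmetry group. For certain structured tight frames, Haikin, Zamir and Gavish [7] observed numerically that random subsets follow the MANOVA law, including its edges. Limit theorems for the bulk of the spectrum appear in [11, 13]. A bulk law does not control the smallest singular value, which governs convergence.

In this work we prove three results about (1.1).

1. **Uniqueness** (Theorem 3.3). If any $n$ rows of $A$ and any $p$ columns of $B$ are independent and $\min(n,p)\gg\log(np)$, the threshold for uniqueness is exactly $\rho=\alpha\beta$. This holds over every field, without symmetry or genericity assumptions.
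2. **Stability** (Theorem 3.4). If the factors can be stably sampled at fixed rates $\rho_1,\rho_2$ with exponentially small failure probability, then in large dimensions the same is true of (1.1) at every fixed rate above $\rho_1\rho_2$.
3. **Convergence rate** (Theorem 3.8). Let the factors be polynomially incoherent in the sense of Definition 2.2, and let $\alpha,\beta,\rho$ be fixed with $\alpha\beta<\rho<\min(\alpha,\beta)$. Then the worst-case mean square factor of a row step of the method below is
$$
1-\frac{\big(\sqrt{\rho(1-\alpha)}-\sqrt{\alpha(\beta-\rho)}\big)^2+o(1)}{\beta n}
$$
in probability. A symmetric formula holds for a column step.

To our knowledge these results are new. The first two come from a comparison of scattered samples with gridded samples. The third comes from Gaussian elimination in a random order.

Section 2 describes the method, and Section 3 contains the analysis. Section 4 gives examples, and Section 5 concludes.

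We write $M^\dagger$ for the pseudoinverse, $\|M\|_2$ and $\|M\|_F$ for the spectral and Frobenius norms, and $\|M\|_{\max}$ for the largest absolute entry. The submatrix with row set $S$ is $M_S$, and $\preceq$ is the semidefinite order. A *$\rho$-random set* contains each element independently with probability $\rho$. All projectors are orthogonal.

## 2. The ARBK method with missing entries

### 2.1. The ARBK method

In [20], a row block $\mathcal I$ and a column block $\mathcal J$ are drawn at random, and one computes

$$
Y\leftarrow Y+A_{\mathcal I}^\dagger(F_{\mathcal I}-A_{\mathcal I}Y),\qquad
X\leftarrow X+(Y_{:,\mathcal J}-XB_{:,\mathcal J})B_{:,\mathcal J}^\dagger .
$$

The update of $Y$ never uses $X$. If a column of $F$ has fewer than $n$ known entries, this update cannot recover the corresponding column of $Y$. With missing data, information has to pass in both directions.

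### 2.2. The proposed method

Take thin QR factorizations $A=UR_A$ and $B^T=VR_B$, and put $Z=R_AXR_B^T$, so that $AXB=UZV^T$. Let $u_i^T$ and $v_j^T$ be the rows of $U$ and $V$. Write
$$
\Omega_i=\{j:(i,j)\in\Omega\},\qquad \Omega^j=\{i:(i,j)\in\Omega\}.
$$
The method projects alternately onto the observed equations of one column and of one row. An empty block causes no update.

> **Algorithm 1.**
>
> **Input:** $U,V,R_A,R_B$, the entries of $F$ on $\Omega$, and $Z^{(0)}$.
>
> **For** $k=0,1,\dots,K-1$:
>
> 1. Select $j$ with probability $\|v_j\|^2/p$ and compute
> $$Z^{(k+1/2)}=Z^{(k)}+U_{\Omega^j}^\dagger\big(F_{\Omega^j,j}-U_{\Omega^j}Z^{(k)}v_j\big)\frac{v_j^T}{\|v_j\|^2}.$$
> 2. Select $i$ with probability $\|u_i\|^2/n$ and compute
> $$Z^{(k+1)}=Z^{(k+1/2)}+\frac{u_i}{\|u_i\|^2}\big(F_{i,\Omega_i}-u_i^TZ^{(k+1/2)}V_{\Omega_i}^T\big)(V_{\Omega_i}^T)^\dagger .$$
>
> **Output:** $X^{(K)}=R_A^{-1}Z^{(K)}R_B^{-T}$.

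Let $P_i$ project onto $\operatorname{span}\{v_j:j\in\Omega_i\}$, and let $P^j$ project onto $\operatorname{span}\{u_i:i\in\Omega^j\}$. With minima over $\|M\|_F=1$, define

$$
\lambda_0=\min\sum_{(i,j)\in\Omega}(u_i^TMv_j)^2,\qquad
\lambda_r=\min\sum_i\|u_i^TMP_i\|^2,\qquad
\lambda_c=\min\sum_j\|P^jMv_j\|^2 .
$$

Thus $\lambda_0$ is the smallest eigenvalue of $W_\Omega^TW_\Omega$, where $W=U\otimes V$. It is positive exactly when (1.1) has a unique solution.

### 2.3. Conditions on the coefficient matrices

Both conditions below depend only on the ranges of $A$ and $B^T$, and not on their condition numbers.

**Definition 2.1.** Let $\rho,\tau\in(0,1)$. An $m\times n$ matrix $U$ with orthonormal columns is *$(\rho,\tau)$-robust* if, for a $\rho$-random set $\mathcal I\subseteq[m]$,
$$
\mathbb P\{U_{\mathcal I}^TU_{\mathcal I}\succeq\tau I\}\ge1-e^{-\tau m}.
$$

**Definition 2.2.** The *coherence* of a projector $P$ of order $m$ and rank $n\ge 1$ is $\mu(P)=\|\frac mnP-I\|_{\max}$. We put
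$$
\mu=\max\{\mu(UU^T),\mu(VV^T)\}.
$$
The factors are *polynomially incoherent* if $\mu\le N^{-a}$ for a fixed $a>0$.

Small $\mu$ means that the rows of each of $U$ and $V$ have nearly equal lengths and are pairwise nearly orthogonal.

## 3. Convergence analysis

We first reduce convergence to the three quantities above.

**Lemma 3.1.** *Fix $\Omega$. The worst-case factor by which a column step multiplies the expected squared error $\|Z-Z^*\|_F^2$ is exactly $1-\lambda_c/p$. For a row step it is exactly $1-\lambda_r/n$. Moreover $\lambda_r,\lambda_c\ge\lambda_0$, and*
$$
\mathbb E\|A(X^{(k)}-X^*)B\|_F^2\le\Big(1-\frac{\lambda_c}p\Big)^k\Big(1-\frac{\lambda_r}n\Big)^k\|A(X^{(0)}-X^*)B\|_F^2. \tag{3.1}
$$

*Proof.* A row step sends $M=Z-Z^*$ to $M-u_iu_i^TMP_i/\|u_i\|^2$. This map is an orthogonal projection, so the new expected squared norm is
$$
\|M\|_F^2-\frac1n\sum_i\|u_i^TMP_i\|^2 .
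$$
Since $\|V_{\Omega_i}\|_2\le1$, we have $P_i\succeq V_{\Omega_i}^TV_{\Omega_i}$, and hence $\lambda_r\ge\lambda_0$. Column steps are symmetric. Finally, $\|M\|_F=\|A(X-X^*)B\|_F$. ∎

### 3.1. The sampling threshold

A set function $f$ is *submodular* if, for $e\notin S$, the increment $f(S\cup\{e\})-f(S)$ does not increase as $S$ grows. The rank of $W_S$ is submodular. So is $\log\det(tI+W_S^TW_S)$ for $t>0$, because adding a row $w^T$ increases it by $\log(1+w^T(tI+W_S^TW_S)^{-1}w)$.

**Lemma 3.2.** *Let $f$ be submodular on the subsets of $[m]\times[q]$, and let $\Omega$ be $\rho_1\rho_2$-random. Let $\mathcal I\subseteq[m]$ and $\mathcal J\subseteq[q]$ be independent $\rho_1$-random and $\rho_2$-random sets. Then*
$$
\mathbb Ef(\Omega)\ge\mathbb Ef(\mathcal I\times\mathcal J).
$$

*Proof.* We use a standard inequality; see [5]. If $g$ is submodular on the subsets of $[k]$, adding the elements of $S$ in increasing order gives
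$$
g(S)-g(\emptyset)\ge\sum_{j\in S}\big(g([j])-g([j-1])\big).
$$
For a $\rho$-random set $S$, it follows that $\mathbb Eg(S)\ge\rho g([k])+(1-\rho)g(\emptyset)$. Thus replacing independent choices by one common choice cannot increase the expectation.

Write $\Omega=\Omega'\cap\Omega''$ with independent $\rho_1$-random and $\rho_2$-random sets. Fix $\Omega''$ and all rows of $\Omega'$ but one. Then $f(\Omega)$ is a submodular function of the remaining row, so we may replace that row by one that is full with probability $\rho_1$ and empty otherwise. Doing so for every row replaces $\Omega'$ by $\mathcal I\times[q]$. Now fix $\mathcal I$ and treat the columns of $\Omega''$ in the same way. ∎

**Theorem 3.3.** *Let $A$ and $B$ have entries in any field. Suppose that any $n$ rows of $A$ and any $p$ columns of $B$ are independent. Let $0<\varepsilon\le1$.*

*(i) If $\rho\ge(1+\varepsilon)^2\alpha\beta$, then (1.1) has a unique solution with probability at least*
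$$
1-np\big(e^{-\varepsilon^2n/4}+e^{-\varepsilon^2p/4}\big).
$$

*(ii) If $\rho\le(1-\varepsilon)\alpha\beta$, this probability is at most $e^{-\varepsilon^2np/2}$.*

*Proof.* (i) Put $\rho_1=\min\{1,(1+\varepsilon)\alpha\}$ and $\rho_2=\min\{1,(1+\varepsilon)\beta\}$. By monotonicity we may take $\rho=\rho_1\rho_2$. Let $f(S)=\operatorname{rank}(A\otimes B^T)_S$. Then $f(\mathcal I\times\mathcal J)=np$ whenever $|\mathcal I|\ge n$ and $|\mathcal J|\ge p$. Lemma 3.2 gives
$$
\mathbb P\{f(\Omega)<np\}\le\mathbb E[np-f(\Omega)]\le np\big(\mathbb P\{|\mathcal I|<n\}+\mathbb P\{|\mathcal J|<p\}\big).
$$
Chernoff's bound finishes the proof.

(ii) Uniqueness requires $|\Omega|\ge np$, while $\mathbb E|\Omega|\le(1-\varepsilon)np$. Apply Bernstein's inequality. ∎

The same comparison, applied to the determinant, leads to stability.

**Theorem 3.4.** *Let $\rho_1,\rho_2,\tau\in(0,1)$ and $\rho\in(\rho_1\rho_2,1)$. There are $\tau'>0$ and $m_0$, depending only on these four numbers, with the following property. If $m,q\ge m_0$, $U$ is $(\rho_1,\tau)$-robust and $V$ is $(\rho_2,\tau)$-robust, then $U\otimes V$ is $(\rho,\tau')$-robust. In particular, with probability at least $1-e^{-\tau'N}$, estimate (3.1) holds with $\lambda_r,\lambda_c\ge\tau'$.*

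*Proof.* **Step 1: every surface has many large entries.** Choose $\delta\in(0,1)$ with $(1-\rho_l)^\delta>e^{-\tau}$ for $l=1,2$. A $\rho_1$-random set avoids a given set $T$ of size at most $\delta m$ with probability greater than $e^{-\tau m}$. Robustness therefore implies $U_{T^c}^TU_{T^c}\succeq\tau I$.

It follows that, for every $C\ne0$, more than $\delta m$ rows of $UC$ have squared norm at least $\tau\|C\|_F^2/m$. Otherwise, taking $T$ to be the set of those rows gives a contradiction. The same holds for $V$. Apply this first to $C=MV^T$ and then within each large row. If $\|M\|_F=1$, more than $\delta^2N$ entries of $UMV^T$ have square at least $\tau^2/N$.

Write $\Omega=S_1\cup S_2$ with independent random sets of rates $\rho_1\rho_2$ and $\rho'=(\rho-\rho_1\rho_2)/(1-\rho_1\rho_2)$. Put $h=\delta\tau\sqrt{\rho'/8}$. For every fixed unit vector $x$, Chernoff's bound gives
$$
\mathbb P\{\|W_{S_2}x\|<2h\}\le e^{-\rho'\delta^2N/8}. \tag{3.2}
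$$
Choose $\varepsilon>0$ with $\varepsilon\log(3/h)\le\rho'\delta^2/16$.

**Step 2: the first sample leaves few small eigenvalues.** Let $0<t<1$ and $f(S)=\log\det(tI+W_S^TW_S)$. Let $k$ count the eigenvalues of $W_{S_1}^TW_{S_1}$ below $t$. All eigenvalues are at most one, so
$$
f(S_1)\le np\log2+k\log t .
$$
The Gram matrix of $W_{\mathcal I\times\mathcal J}$ is at least $\tau^2I$, except with probability at most $\eta=e^{-\tau m}+e^{-\tau q}$. By Lemma 3.2, $\mathbb Ef(S_1)\ge np(\log\tau^2+\eta\log t)$. Hence
$$
\mathbb Ek\le N\Big(\eta+\frac{\log(2/\tau^2)}{\log(1/t)}\Big)\le\frac{\varepsilon N}2
$$
for small $t$ and large $m_0$. By interlacing, adding or removing one element of $S_1$ changes $k$ by at most one. The bounded differences inequality gives $\mathbb P\{k>\varepsilon N\}\le e^{-\varepsilon^2N/2}$.

**Step 3: the second sample removes them.** Fix $S_1$ with $k\le\varepsilon N$, and let $\mathcal L$ be the span of the $k$ corresponding eigenvectors. Its unit sphere has an $h$-net of size at most $(3/h)^{\varepsilon N}$. By (3.2) and $\|W\|_2=1$, we have $\|W_{S_2}x\|\ge h\|x\|$ on $\mathcal L$, except with probability at most $e^{-\rho'\delta^2N/16}$.

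Split a unit vector as $x=x_1+x_2$, where $x_1\in\mathcal L$ and $x_2\perp\mathcal L$. If $\|x_2\|\ge h/4$, then $\|W_{S_1}x\|\ge\sqrt t\,h/4$. Otherwise $\|W_{S_2}x\|\ge3h/4-h/4$. Thus $\lambda_0\ge th^2/16$. The two failure probabilities sum to at most $e^{-\tau'N}$ for suitable $\tau'\le th^2/16$ and $m_0$. ∎

### 3.2. The convergence rate

The next lemma is the main tool. Martingale analysis of elimination in a random order appears in Kyng and Sachdeva [12]. The argument also draws on the barrier method [1] and on the resolvent martingales of von Soosten and Warzel [16].

**Lemma 3.5.** *Fix $a,b,L>0$ and $r_0\in(0,1)$, and let $N$ be sufficiently large in terms of these numbers. Let $\zeta_1,\dots,\zeta_N$ be independent and identically distributed, with mean zero, variance $\nu$, and $0<|\zeta_k|\le L$. Let $H$ be a real symmetric matrix of order $N$ such that*
$$
\|H\|_{\max}\le N^{-2a},\qquad\|\nu H^2-rI\|_{\max}\le N^{-2a}
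$$
*for some $r\in[0,r_0]$. Then, with probability at least $1-N^{-b}$, there is a diagonal matrix $\Delta$ with $\|\Delta\|_2\le N^{-a}$ such that $\operatorname{diag}(1/\zeta_k)+\Delta-H$ is congruent to $\operatorname{diag}(1/\zeta_k)$.*

*Proof.* Put $\delta=N^{-a}$, $\eta=(1-r_0)/2$ and $c(t)=1+\eta t$. Fix an even integer $s\ge2$ with $as\ge b+3$. Constants $C$ depend only on $s$ and $L$.

**Step 1: the elimination process.** Give each index an independent exponential clock of rate one. An index is *active* until its clock rings. We evolve two symmetric matrices indexed by the active set, starting from $H$ and $G=\nu H^2$. Between rings, $H$ is constant and $G'=\eta\nu H^2$.

When clock $k$ rings, reveal $\zeta_k$, list $k$ last, and write
$$
H=\begin{pmatrix}\widehat H&h\\h^T&H_{kk}\end{pmatrix},\qquad T=\begin{pmatrix}I&\zeta_kh\end{pmatrix}.
$$
Record $\Delta_{kk}=H_{kk}$, and replace $H$ and $G$ by
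$$
H_+=\widehat H+\zeta_khh^T,\qquad G_+=TGT^T-\nu(G_{kk}+\eta)hh^T .
$$
In the active matrix $\operatorname{diag}(1/\zeta)+\Delta-H$, the pivot at $k$ is $1/\zeta_k$. Its Schur complement has the same form, with $H_+$ in place of $H$. This proves the congruence. It remains to show that the entries of $H$ stay small.

Let $K=G-rI$, and put
$$
\Phi=\sum_{i,j\ \mathrm{active}}(H_{ij}^s+K_{ij}^s),\qquad t_0=\inf\{t:\Phi(t)\ge\delta^s\}.
$$
Initially $\Phi\le2N^2\delta^{2s}$. Before $t_0$, all entries of $H$ and $K$ have absolute value at most $\delta$.

**Step 2: the row norms decay.** We claim that $G\succeq c(t)\nu H^2$ before $t_0$. The difference is zero initially and constant between rings. At a ring, $TH=\big(H_+,\ (1+\zeta_kH_{kk})h\big)$, so
$$
G_+-c\nu H_+^2=T(G-c\nu H^2)T^T+\nu\big[c(1+\zeta_kH_{kk})^2-G_{kk}-\eta\big]hh^T .
$$
The bracket is at least $(1-L\delta)^2-r_0-\delta-\eta$, which is positive for large $N$. This proves the claim. Taking diagonal entries gives, for every active $j$,
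$$
\nu\sum_kH_{kj}^2\le\frac1{c(t)}\qquad(t<t_0). \tag{3.3}
$$

**Step 3: the growth of $\Phi$.** If a clock $k\notin\{i,j\}$ rings, the jumps of $H_{ij}$ and $K_{ij}$ are, respectively,
$$
\zeta_kH_{ik}H_{kj},\qquad
\zeta_k(H_{ik}K_{kj}+K_{ik}H_{kj})+\big[(\zeta_k^2-\nu)G_{kk}-\eta\nu\big]H_{ik}H_{kj}.
$$
Since $\zeta_k$ is independent of the past, their conditional means are $0$ and $-\eta\nu H_{ik}H_{kj}$. Summing over these $k$ and adding the motion between rings, we find that $H_{ij}$ has no drift. The drift of $K_{ij}$ is
$$
\eta\nu\sum_{k\in\{i,j\}}H_{ik}H_{kj},
$$
whose absolute value is at most $C\delta|H_{ij}|$.

Let $m_{ij}=\max(|H_{ij}|,|K_{ij}|)$. Both jumps are bounded in absolute value by
$$
C(|\zeta_k|+\nu)\big(m_{ik}|H_{kj}|+|H_{ik}|m_{kj}\big),
$$
and $\mathbb E(|\zeta_k|+\nu)^l\le C\nu$ for $l=2,s$. We also use
$$
(x+y)^s-x^s\le sx^{s-1}y+C(x^{s-2}y^2+y^s).
$$
Let $\mathcal A\Phi$ be the derivative of $\Phi$ between rings plus the sum of its mean jumps over the active clocks. Deleting a row and a column only decreases $\Phi$. Using $|H_{kj}|\le1$ and the symmetry in $i,j$, we obtain, before $t_0$,
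$$
\begin{aligned}
\mathcal A\Phi&\le C\delta\Phi+C\nu\sum_{i,j,k}\big(m_{ij}^{s-2}m_{ik}^2+m_{ik}^s\big)H_{kj}^2\\
&\le C\delta\Phi+C\nu\sum_{i,j,k}\big(m_{ij}^s+m_{ik}^s\big)H_{kj}^2\\
&\le C\Big(\delta+\frac1{c(t)}\Big)\Phi .
\end{aligned}
$$
The last line applies (3.3) to the sum over $k$ in one term and over $j$ in the other.

By Dynkin's formula, $\Phi(t)\exp(-C\int_0^t(\delta+1/c))$, stopped at $t_0$, is a supermartingale. With $t_1=\log^2N$, this gives
$$
\mathbb P\{t_0\le t_1\}\le2N^2\delta^s\,e^{C\delta t_1}(1+\eta t_1)^{C/\eta}\le\tfrac12N^{-b}.
$$
Some clock is still active at $t_1$ with probability at most $Ne^{-t_1}\le\frac12N^{-b}$. Outside these two events, $\|\Delta\|_2\le\delta$. ∎

The next lemma is needed only to show that our bounds are attained.

**Lemma 3.6.** *Fix $\rho\in(0,1)$ and $k\ge1$. Let $D_0=\operatorname{diag}(\xi_i-\rho)$, with independent Bernoulli variables $\xi_i$ of mean $\rho$. Let $M_1,\dots,M_k$ be deterministic matrices of order $N$, with $\|M_l\|_2\le1$ and $\|M_l\|_{\max}\to0$. Then $T=M_1D_0M_2\cdots D_0M_k$ satisfies $\max_i\mathbb ET_{ii}^2\to0$.*

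*Proof.* We use induction on $k$, the case $k=1$ being clear. Write $T=M_1D_0T'$. Let $\partial_j$ denote the value at $\xi_j=1$ minus the value at $\xi_j=0$. All entries involved are bounded by one, so
$$
\mathbb ET_{ii}^2=\rho(1-\rho)\sum_j(M_1)_{ij}\,\mathbb E\,\partial_j(T'_{ji}T_{ii})
\le\sum_j|(M_1)_{ij}|\big(\mathbb E|\partial_jT'_{ji}|+\mathbb E|\partial_jT_{ii}|\big).
$$
Fixing $\xi_j$ increases a second moment by at most the factor $1/\min(\rho,1-\rho)$. Telescoping over the factors $D_0$ and applying Cauchy–Schwarz therefore gives
$$
\mathbb E|\partial_jT_{xy}|\le C_\rho\sum_{T=LD_0R}\|L_{xj}\|_{L^2}\|R_{jy}\|_{L^2},
$$
and likewise for $T'$.

In the terms from $T'_{ji}$, induction gives $\|L_{jj}\|_{L^2}=o(1)$ uniformly in $j$, while $\sum_j|(M_1)_{ij}|\,\|R_{ji}\|_{L^2}\le1$. In the terms from $T_{ii}$, we have $|(M_1)_{ij}|=o(1)$, while $\sum_j\|L_{ij}\|_{L^2}\|R_{ji}\|_{L^2}\le1$. ∎

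For $0<y<x<1$, define
$$
\psi(x,y)=\Big(\sqrt{x(1-y)}-\sqrt{y(1-x)}\Big)^2 .
$$

**Lemma 3.7.** *Fix $a>0$. Let $\Pi\preceq Q$ be projectors of order $N$ and ranks $\gamma\sigma N$ and $\sigma N$, with $\mu(\Pi),\mu(Q)\le3N^{-a}$. Let $S\subseteq[N]$ be $\rho$-random, and put $\theta=\rho/\sigma$. Let $P_{\mathcal Y}$ project onto*
$$
\mathcal Y=\{y\in\operatorname{range}Q:\ y_S=0\},
$$
*and put $\lambda=1-\|\Pi P_{\mathcal Y}\|_2^2$.*

*(i) Fix $b,\varepsilon>0$. If $N\ge N_0(a,b,\varepsilon)$ and $\gamma<\theta\le1-\varepsilon$, then $\lambda\ge\psi(\theta,\gamma)-\varepsilon\theta$ with probability at least $1-N^{-b}$.*

*(ii) Let $N\to\infty$ with $\rho$ fixed, and let $\gamma,\theta$ converge to limits satisfying $0<\gamma<\theta<1$. Then $\lambda\to\psi(\theta,\gamma)$ in probability.*

*Proof.* (i) Fix $\kappa\in(0,1)$ with $\kappa+\kappa^{-1}-2\le\varepsilon/2$. Define
$$
w=\kappa\sqrt{\frac{1-\theta}{\theta\gamma(1-\gamma)}},\qquad t=\frac w{1-\gamma w}.
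$$
Since $\gamma<\theta$, we have $\gamma w<1$ and $t>0$. Put
$$
\Gamma=Q+t\Pi,\qquad g=\sigma(1+t\gamma),\qquad g_2=\sigma\big(1+(2t+t^2)\gamma\big),\qquad H=\Gamma/g-I .
$$
Then $\Gamma^2=Q+(2t+t^2)\Pi$, and
$$
\rho g_2/g^2=\theta\big(1+\gamma(1-\gamma)w^2\big)=\theta+\kappa^2(1-\theta)\le r_0:=1-\varepsilon(1-\kappa^2).
$$

Let $\delta=N^{-a/3}$ and $z=1/(1+2\delta)$. Set $\zeta_k=-z$ for $k\in S$, and $\zeta_k=z\rho/(1-\rho)$ otherwise. These variables have mean zero, are bounded by $1/\varepsilon$, and have variance $\nu=z^2\rho/(1-\rho)\le1/\varepsilon$. The number $r=\nu(g_2/g^2-1)$ satisfies
$$
0\le r\le\frac{r_0-\rho}{1-\rho}\le r_0 .
$$
The coherence bounds give $\|H\|_{\max}\le3N^{-a}$ and $\|\Gamma^2-g_2I\|_{\max}\le3N^{-a}g_2$. Since
$$
\nu H^2-rI=\nu(\Gamma^2-g_2I)/g^2-2\nu H,
$$
the entries of this matrix are at most $3(1+3/\varepsilon)N^{-a}$ in absolute value. Lemma 3.5 therefore applies with $a/3$ in place of $a$.

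On the event given by that lemma, put $\Lambda=\operatorname{diag}(1/\zeta)+\Delta+I$. Then
$$
\Lambda_{kk}<0\quad(k\in S),\qquad 0<\Lambda_{kk}\le\frac1{z\rho}\quad(k\notin S).
$$
Thus $\Lambda$ and $\Lambda-\Gamma/g$ both have the inertia of $\operatorname{diag}(\zeta)$. Write $\Gamma/g=CC^T$ with $C$ of full column rank. Computing the inertia of
$$
\begin{pmatrix}\Lambda&C\\C^T&I\end{pmatrix}
$$
from each of its two Schur complements shows that $I-C^T\Lambda^{-1}C$ is positive definite. Hence $g\,y^T\Gamma^\dagger y\ge y^T\Lambda^{-1}y$ on the range of $Q$. For a unit vector $y\in\mathcal Y$, this gives
$$
g\Big(1-\frac t{1+t}\|\Pi y\|^2\Big)\ge z\rho .
$$
Rearranging, and using $1-z\le2\delta$,
$$
1-\|\Pi y\|^2\ge\frac1t\Big(\frac{\theta(1+t)}{1+t\gamma}-1\Big)-2\delta\theta\Big(1+\frac1t\Big).
$$
The first term on the right equals
$$
\Big(\frac1w-\gamma\Big)\big(\theta(1-\gamma)w-(1-\theta)\big)
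=\psi(\theta,\gamma)-(\kappa+\kappa^{-1}-2)\sqrt{\gamma\theta(1-\gamma)(1-\theta)},
$$
which is at least $\psi(\theta,\gamma)-\varepsilon\theta/2$. Also $1/t\le1/w\le\kappa^{-1}\varepsilon^{-1/2}$, so the subtracted term is at most $\varepsilon\theta/2$ for large $N$. This proves (i).

(ii) Only the upper bound on $\lambda$ remains. Let $D$ be the coordinate projector onto $S$. Apply Lemma 3.6 with each $M_l$ equal to $Q-\sigma I$ or $\Pi-\gamma\sigma I$. It shows that the normalized trace of every alternating product of these matrices and $D-\rho I$ tends to zero in probability. Thus the joint moments of $(D,Q,\Pi)$ converge in probability to those of projections $(\mathsf d,\mathsf q,\mathsf p)$ in a tracial von Neumann algebra, with $\mathsf p\le\mathsf q$ and $\mathsf d$ free from $\{\mathsf q,\mathsf p\}$.

We use three standard facts [14, 18].

- Free projections of traces $x,y$ have an intersection of trace $\max(x+y-1,0)$.
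- If $x,y>0$ and $x+y\le1$, their product has norm $\sqrt{x(1-y)}+\sqrt{y(1-x)}$.
- If $\mathsf d$ is free from $\{\mathsf q,\mathsf p\}$ and $\mathsf p\le\mathsf q$, then $\mathsf{qdq}$ and $\mathsf p$ are free in the algebra compressed by $\mathsf q$, with its normalized trace.

The projection $\mathsf y=\mathsf q\wedge(1-\mathsf d)$ has trace $\sigma-\rho$ and is the kernel projection of $\mathsf{qdq}$ in the compressed algebra. There, $\mathsf y$ and $\mathsf p$ are free with traces $1-\theta$ and $\gamma$. Hence $\|\mathsf{py}\|^2=1-\psi(\theta,\gamma)$.

For every $l\ge1$, we have $(Q-QDQ)^l\succeq P_{\mathcal Y}$, and $\operatorname{Tr}P_{\mathcal Y}\ge\sigma N-|S|$. The limiting normalized trace of $(Q-QDQ)^l$ decreases to $\sigma-\rho$ as $l\to\infty$. These polynomials therefore approximate $P_{\mathcal Y}$ in normalized trace norm, and their limits approximate $\mathsf y$. Consequently, $N^{-1}\operatorname{Tr}(\Pi P_{\mathcal Y}\Pi)^k$ converges in probability to the trace of $(\mathsf{pyp})^k$ for each $k$. This normalized trace is at most $(1-\lambda)^k$. Taking $k$th roots and letting $k\to\infty$ proves (ii). ∎

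We now obtain the convergence factors of Algorithm 1.

**Theorem 3.8.** *Suppose that $\mu\le N^{-a}$ for a fixed $a>0$.*

*(i) Fix $b,\varepsilon>0$. If $N\ge N_0(a,b,\varepsilon)$ and $\alpha\beta<\rho\le1-\varepsilon$, then with probability at least $1-N^{-b}$,*
$$
\begin{aligned}
\lambda_0&\ge\psi(\rho,\alpha\beta)-\varepsilon\rho,\\
\lambda_r&\ge\psi(\rho/\beta,\alpha)-\varepsilon\rho/\beta&&\text{if }\rho\le(1-\varepsilon)\beta,\\
\lambda_c&\ge\psi(\rho/\alpha,\beta)-\varepsilon\rho/\alpha&&\text{if }\rho\le(1-\varepsilon)\alpha .
\end{aligned}
$$

*(ii) Let $N\to\infty$, and let $\alpha,\beta$ converge to limits in $(0,1)$, denoted by the same letters. Fix $\rho\in(\alpha\beta,1)$. Then, in probability,*
$$
\lambda_0\to\psi(\rho,\alpha\beta),\qquad
\lambda_r\to\begin{cases}\psi(\rho/\beta,\alpha),&\rho<\beta,\\1,&\rho>\beta,\end{cases}\qquad
\lambda_c\to\begin{cases}\psi(\rho/\alpha,\beta),&\rho<\alpha,\\1,&\rho>\alpha.\end{cases}
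$$

*Proof.* Identify $m\times q$ matrices with vectors in $\mathbb R^N$, and let $\Pi=UU^T\otimes VV^T$. Its range consists of the matrices $UMV^T$, and $\mu(\Pi)\le2\mu+\mu^2\le3N^{-a}$. For $S=\Omega$, the quantity in Lemma 3.7 is
$$
\lambda=\min_{\|M\|_F=1}\operatorname{dist}(UMV^T,\mathcal Y)^2 .
$$

First take $Q=I$. Then $\mathcal Y$ consists of all matrices vanishing on $\Omega$. Hence $\lambda=\lambda_0$, with $(\gamma,\sigma)=(\alpha\beta,1)$.

Next take $Q=I\otimes VV^T$. Then $\mathcal Y$ consists of the matrices $YV^T$ for which the $i$th row $y_i^T$ of $Y$ satisfies $P_iy_i=0$. Minimizing row by row gives
$$
\operatorname{dist}(UMV^T,\mathcal Y)^2=\sum_i\|u_i^TMP_i\|^2 .
$$
Hence $\lambda=\lambda_r$, with $(\gamma,\sigma)=(\alpha,\beta)$. The choice $Q=UU^T\otimes I$ gives $\lambda_c$ in the same way. Lemma 3.7, with $b+1$ in place of $b$, proves (i) and the limits involving $\psi$.

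Finally, suppose $\rho>\beta$ in (ii). Apply Lemma 3.7(i) to the pair $I\otimes VV^T\preceq I$. With probability tending to one, no nonzero matrix $YV^T$ vanishes on $\Omega$, and then $\lambda_r=1$. The case $\rho>\alpha$ is symmetric. ∎

**Remark 3.9.** Part (i) allows $\alpha,\beta\to0$. Let $\omega=\rho/(\alpha\beta)>1$ be the expected number of observations per unknown. Since $\psi(x,y)\ge(\sqrt x-\sqrt y)^2$, the row bound gives
$$
\frac{\lambda_r}n\ge\frac{(\sqrt\omega-1)^2-\varepsilon\omega}m .
$$
For any fixed $\omega>1$ in this range, $m$ iterations reduce the mean square error by a constant factor.

**Remark 3.10.** The two-stage scheme of [20] also extends to missing data if $Y$ is reset from the current iterate. Set $Y=ZV^T$, project each column of $Y$ onto its observed equations in $UY=F$, and set $Z=YV$. The error map is $M\mapsto M-\sum_jP^jMv_jv_j^T$. It is positive semidefinite with spectral radius $1-\lambda_c$. Thus Theorem 3.8(ii) gives the exact limiting rate of this iteration.

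**Remark 3.11.** The pseudoinverses in Algorithm 1 may be replaced by transposes. With $G_i=V_{\Omega_i}^TV_{\Omega_i}$, the proof of Lemma 3.1 then has $2G_i-G_i^2\succeq G_i$ in place of $P_i$. Hence (3.1) holds with $\lambda_0$ in both factors. Suppose all four dimensions are of order $n$ and Theorem 3.4 or Theorem 3.8(ii) applies. Then, with high probability over $\Omega$, relative mean square error $\varepsilon$ costs $O(n^3\log(1/\varepsilon))$ operations, including the QR factorizations.

## 4. Examples

The values below are computed from the theorems. No numerical experiments are reported.

**Example 4.1 (polynomial surfaces).** Let $A$ and $B^T$ be Bernstein or Vandermonde collocation matrices at distinct nodes, with $\min(n,p)\gg\log(np)$. By Theorem 3.3, a polynomial of bidegree at most $(n-1,p-1)$ is determined with high probability by $(1+o(1))np$ random points of any such grid. Over finite fields, the theorem says that products of maximum distance separable codes of these dimensions achieve the capacity of the erasure channel. This example concerns uniqueness only.

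**Example 4.2 (random factors).** Let the ranges of $A$ and $B^T$ be uniformly distributed. This covers the Gaussian test matrices in [20], and full-rank matrices with prescribed singular values and uniformly random singular vectors. For a fixed unit vector $x$ and $0<\varepsilon<1$,
$$
\mathbb P\{|x^TUU^Tx-\alpha|>\varepsilon\alpha\}\le2e^{-n\varepsilon^2/12};
$$
see [3]. Apply this to the vectors $e_i$ and $(e_i\pm e_j)/\sqrt2$. It gives $\mu(UU^T)\le n^{-1/3}$, except with probability at most $2m^2e^{-n^{1/3}/12}$. Theorem 3.8 therefore applies with high probability whenever $n$ and $p$ are at least a fixed positive power of $N$.

**Example 4.3 (deterministic factors).** Let $C$ be a symmetric conference matrix of order $m$, and let
$$
UU^T=VV^T=\tfrac12\big(I+C/\sqrt{m-1}\big).
$$
Then $\alpha=\beta=1/2$ and $\mu=(m-1)^{-1/2}$. Take $\rho=0.4$. With probability tending to one, no row or column of $F$ is determined by its own observed entries. Nevertheless,
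$$
\lambda_0\to\psi(0.4,0.25)\approx0.0257,\qquad\lambda_r,\lambda_c\to\psi(0.8,0.5)=0.1 .
$$
The iteration in Remark 3.10 thus has limiting convergence factor $0.9$.

**Example 4.4 (local bases).** Some hypothesis on the factors is necessary. Suppose every column of $A$ and every row of $B$ has at most $k$ nonzero entries, as for B-splines of fixed degree with a bounded number of nodes per knot interval. Each entry of $X$ then affects at most $k^2$ entries of $F$. On average, at least $np(1-\rho)^{k^2}$ unknowns do not occur in (1.1) at all. Our threshold results do not cover such bases.

## 5. Conclusions

For factors in general position with $\min(n,p)\gg\log(np)$, the equation $AXB=F$ is determined by asymptotically as many random entries as it has unknowns. For robust factors, stable sampling rates multiply. For polynomially incoherent factors, alternating column and row projections converge down to the threshold, with explicit half-step factors that are asymptotically exact at fixed aspect ratios.

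For Algorithm 1, the product of these factors is an upper bound on the long-run mean square rate, and we have not determined that rate exactly. Sharp thresholds for spline bases and for nonuniform patterns of missing data also remain to be found.

## References

1. J. Batson, D. A. Spielman and N. Srivastava, *Twice-Ramanujan sparsifiers*, SIAM J. Comput., 41 (2012).
2. J. J. Brust and T. G. Kolda, *Fast and accurate CP-HIFI tensor decompositions: exploiting Kronecker structure*, arXiv:2603.25691.
3. S. Dasgupta and A. Gupta, *An elementary proof of a theorem of Johnson and Lindenstrauss*, Random Structures Algorithms, 22 (2003).
4. M. Fahrbach, G. Fu and M. Ghadiri, *Subquadratic Kronecker regression with applications to tensor decomposition*, NeurIPS, 2022.
5. U. Feige, V. S. Mirrokni and J. Vondrák, *Maximizing non-monotone submodular functions*, SIAM J. Comput., 40 (2011).
6. P. Gopalan, G. Hu, S. Kopparty, S. Saraf, C. Wang and S. Yekhanin, *Maximally recoverable codes for grid-like topologies*, SODA, 2017.
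7. M. Haikin, R. Zamir and M. Gavish, *Random subsets of structured deterministic frames have MANOVA spectra*, Proc. Natl. Acad. Sci. USA, 114 (2017).
8. V. Koltchinskii and S. Mendelson, *Bounding the smallest singular value of a random matrix without concentration*, Int. Math. Res. Not., 2015.
9. S. Kudekar, S. Kumar, M. Mondelli, H. D. Pfister, E. Şaşoğlu and R. Urbanke, *Reed–Muller codes achieve capacity on erasure channels*, IEEE Trans. Inform. Theory, 63 (2017).
10. S. Kumar, R. Calderbank and H. D. Pfister, *Beyond double transitivity: capacity-achieving cyclic codes on erasure channels*, IEEE Information Theory Workshop, 2016.
11. D. Kunisky, *Generic MANOVA limit theorems for products of projections*, arXiv:2301.09543.
12. R. Kyng and S. Sachdeva, *Approximate Gaussian elimination for Laplacians: fast, sparse, and simple*, FOCS, 2016.
13. M. Magsino, D. G. Mixon and H. Parshall, *Kesten–McKay law for random subensembles of Paley equiangular tight frames*, Constr. Approx., 53 (2021).
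14. A. Nica and R. Speicher, *On the multiplication of free N-tuples of noncommutative random variables*, Amer. J. Math., 118 (1996).
15. Y.-Q. Niu and B. Zheng, *On global randomized block Kaczmarz algorithm for solving large-scale matrix equations*, arXiv preprint, 2022.
16. P. von Soosten and S. Warzel, *Random characteristics for Wigner matrices*, Electron. Commun. Probab., 24 (2019).
17. J. A. Tropp, *User-friendly tail bounds for sums of random matrices*, Found. Comput. Math., 12 (2012).
18. D. Voiculescu, K. Dykema and A. Nica, *Free Random Variables*, American Mathematical Society, 1992.
19. W. Wang, D. Liu, G. Qu and M. E. Hochstenbach, *Deterministic and randomized Kaczmarz methods for AXB=C with applications to color image restoration*, arXiv:2602.03239.
20. N.-C. Wu, Y. Zhou and Z. Tian, *On the alternating randomized block Kaczmarz method*, arXiv:2311.00199.
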